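\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\setlist{nosep}

\title{Inverse knapsack at two or more capacities:\\ how many items does a realization need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each capacity, a set of knapsack items determines a concave hull of best value against cardinality. Chaudhary and Khandelwal showed that a realizable pair of such hulls can be realized with at most $N^*$ items, where $N^*$ is the sum of the cardinalities at the vertices of the two hulls. If the hulls stop growing by count $b$, this bound is $O(b^2)$, whereas a single hull needs at most $b$ items. We prove that the bound is asymptotically sharp. For every $\delta>0$ and all large $b$ there is such a pair, with integer vertex values at most $b^2$ and $N^*=\Omega_\delta(b^2)$, whose every realization has at least $(1-\delta)N^*$ items. We also determine the cost of approximation. For $p\ge2$ capacities and relative error $0\le\varepsilon\le1/2$, the worst-case number of items needed to reproduce $p$ jointly realizable hulls that stop growing by count $b$ is $\Theta(p\min\{b^2,b/\sqrt\varepsilon\})$, with absolute constants. The lower bounds allow the realization to choose all its values, sizes and capacities.
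\end{abstract}

\section{Introduction}\label{sec:intro}
If one item set produces two prescribed value--cardinality hulls at capacities $R<D$, how small can that item set be? For one hull the answer is simple: its slopes can serve as the item values. For two hulls, Chaudhary and Khandelwal \cite[Lemma~3.8]{CK1} keep one optimal set at each vertex and discard everything else. This leaves at most $N^*$ items, the sum of the cardinalities at the vertices. The bound fixes the size of the ground set in their full witness closure and underlies their decision procedure.

Pruning pays for every vertex separately, as though optimal sets at different vertices had nothing in common. One might expect to do much better. The hulls prescribe only a linear number of quantities, and a realization is free to use new items and new capacities. We show that this freedom can be worth almost nothing. The hulls alone can force linearly many optimal sets, each of linear cardinality, to be nearly disjoint.

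\medskip
\noindent\textbf{Contributions.} Below, $b$ bounds the count at which each hull stops growing.

\smallskip
\noindent\textbf{Sharpness of pruning.} For every $\delta>0$ and all large $b$, some realizable pair has $N^*=\Omega_\delta(b^2)$ and needs at least $(1-\delta)N^*$ items. Its vertex values are integers at most $b^2$. Thus neither the quadratic order nor the coefficient of $N^*$ can be lowered (Theorem~\ref{thm:sharp}).

\smallskip
\noindent\textbf{Approximation and more capacities.} For $p\ge2$ capacities and relative error $0\le\varepsilon\le1/2$, the worst case over realizable targets is $\Theta(p\min\{b^2,b/\sqrt\varepsilon\})$ items. The upper bound is reached by deleting items from any given realization (Theorem~\ref{thm:tradeoff}).

\smallskip
\noindent\textbf{A forced capacity ratio.} For each integer $q\ge2$, one fixed pair forces $D<qR$ and is realized with $D/R$ arbitrarily close to $q$ (Lemma~\ref{lem:ratio}, Corollary~\ref{cor:ratio}).

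\smallskip
\noindent\textbf{Concentration.} For an explicit family that extends this pair, the inequality $D<qR$ forces most items of an optimal set to have almost the same value. That value moves with the vertex (Proposition~\ref{prop:conc}).

\subsection{Relation to prior work}
The realizability problem and the bound $N^*$ are from \cite{CK1}. The general constructions there use at most as many items as the two terminal counts together \cite[Theorem~4.2]{CK1}. The revised version of that paper characterizes the realizable pairs with larger terminal count three, again with a linear number of items, and shows that exchange closure is insufficient from count four on. The sequel \cite{CK2} makes any dominated pair realizable by prepending a common first slope, and bounds from both sides how large that slope must be. Its construction \cite[Lemma~5.1]{CK2} also has linearly many items. We know of no earlier superlinear lower bound on the number of items.

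A hull is equivalent to the value function of a parametric knapsack. Work on the forward parametric problem bounds the number of optimal or nearly optimal solutions of a given instance; see Carstensen \cite{Car} and the survey \cite{NRTW}. Here the value functions are given, and we minimize the number of items over all instances that produce them.

Several tools are borrowed. Deducing a size comparison from an overvalued set and using it at the other capacity is the exchange method of \cite{CK1}. Shifting all values to isolate the initial part of a pair appears in \cite[Lemma~2.2]{CK2}. Our first rounding step is a form of Dantzig's ordering by ratios \cite{Dan}. The upper bound in Theorem~\ref{thm:tradeoff} combines pruning with the classical $\varepsilon^{-1/2}$ rate for polygonal approximation of a concave function; see Rote \cite{Rot}. Our main contribution is the lower bounds.

\paragraph{What is not claimed.}
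Items are counted with multiplicity, and there is no cardinality cap. We give no superlinear lower bound on the number of distinct items. We determine the best coefficient of $N^*$, but not the best coefficient of $b^2$.

\section{Setting and envelopes}\label{sec:setting}
We follow the notation of \cite{CK1}. An instance has finitely many items, with rational values $a_i\ge0$ and rational sizes $d_i>0$, and rational capacities $0\le D_1<\dots<D_p$. Scaling makes the sizes and capacities integers. Write $G(S)$ and $d(S)$ for the total value and size of a set $S$. Other functions on items are also extended to sets by summation.

Fix a capacity. Its \emph{terminal count} is the least cardinality of a feasible set of maximum value. Its \emph{hull} $H$ is the least concave majorant of the best feasible value at each count, up to the terminal count, and $\bar H$ extends $H$ by a constant. A count $n\ge1$ is a \emph{vertex} if $2\bar H(n)>\bar H(n-1)+\bar H(n+1)$. Every feasible set obeys $G(S)\le\bar H(|S|)$, and every vertex $n$ has a \emph{witness}, a feasible $n$-set worth $H(n)$. Conversely, these two properties identify the hull \cite[Section~2]{CK1}. Deleting one item shows that each item of a witness at $n$ is worth at least $H(n)-H(n-1)$.

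The \emph{envelope} is $V(c)=\max\{G(S)-c|S|:S\text{ feasible}\}$ for real $c\ge0$. Since $\bar H$ is concave and nondecreasing,
\begin{equation}\label{eq:dual}
V(c)=\max_{n\ge0}\{\bar H(n)-cn\},\qquad \bar H(n)=\min_{c\ge0}\{V(c)+cn\}.
\end{equation}
Hence two extended hulls have the same uniform distance as their envelopes. The vertices are the counts $n\ge1$ for which $V$ has a linear piece of slope $-n$.

For two capacities $R<D$ we use the index $r$ at $R$ and $w$ at $D$. The terminal counts are $b_r,b_w$, and $N^*$ is the sum of the vertices of $H_r$ and of $H_w$.

\begin{definition}
An instance with hulls $H'_1,\dots,H'_p$ is an \emph{$\varepsilon$-realization} of the target $(H_1,\dots,H_p)$ if
\[
(1-\varepsilon)\bar H_j(n)\le\bar H'_j(n)\le(1+\varepsilon)\bar H_j(n)\qquad\text{for all $j$ and $n$}.
\]
A \emph{realization} is a $0$-realization. For a realizable target, $N_\varepsilon$ is the least number of items in an $\varepsilon$-realization. An instance is \emph{$\tau$-close} to a target if $|V'_j(c)-V_j(c)|\le\tau$ for all $j$ and all $c\ge0$.
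\end{definition}

A target specifies no capacities. By \eqref{eq:dual}, an $\varepsilon$-realization of a realizable pair is $\varepsilon H_w(b_w)$-close to it. The pruning lemma says that $N_0\le N^*$.

\section{Forcing the capacity ratio}\label{sec:ratio}
We first obtain some control over the capacities. The pair below forces $q$ disjoint sets, each of which fits $R$, whose union is too valuable to fit $D$.

Fix an integer $q\ge2$. Put $v_t=q+1-t$ for $1\le t\le q$, let $n_1=1$, and define
\[
e_t=\sum_{s<t}(t-s)n_s,\qquad n_t=(2e_t+5)\,n_{t-1}\qquad(2\le t\le q).
\]
Let $P$ consist of $n_t$ items of value $v_t$ and size $1/n_t$ for each $t$. Take $R=1$ and any rational $D$ with $q-1/n_q\le D<q$. We call the resulting hulls the \emph{ratio pair}.

Exactly the proper subsets of $P$ fit $D$. So the slopes of $H_w$ are the item values in nonincreasing order, with one copy of $v_q=1$ omitted. At $R$, comparing net values per unit size gives $V_r(c)=\max\{0,\max_t n_t(v_t-c)\}$. The polygon through the origin and the points $(n_t,n_tv_t)$ has successive slopes $v_t-\theta_t$, where
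\[
\theta_1=0,\qquad \theta_t=\frac{n_{t-1}}{n_t-n_{t-1}}=\frac1{2e_t+4}\quad(t\ge2).
\]
These slopes are positive and strictly decreasing. This polygon is therefore $H_r$, and its vertices are $n_1,\dots,n_q$.

\begin{lemma}[Forced ratio]\label{lem:ratio}
Every realization of the ratio pair has $D<qR$, even if real item values are allowed.
\end{lemma}
\begin{proof}
We separate the witnesses at $R$ by the values of their items. Let $Z_t$ be a witness at $n_t$. Its items are worth at least $v_t-\theta_t>v_t-\frac12$. We claim that for $t\ge2$ they are worth less than $v_t+\frac12$. Given the claim, $Z_1,\dots,Z_q$ are disjoint. Their union has size at most $qR$ and value $G(P)=H_w(b_w)+1$. It cannot fit $D$, so $D<qR$.

To prove the claim, fix $t\ge2$ and omit the subscript $t$. Let $L$ be the set of items of $Z$ worth less than $v$, and put $\Delta=\sum_{i\in L}(v-a_i)$. The mean value in $Z$ is $v$, so it suffices to show that $\Delta<\frac12$. Assume $\Delta>0$, and put $j=\lceil\Delta/\theta\rceil-1$. Since $\Delta\le\theta|L|$, we have $0\le j<|L|$.

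Let $X$ be a witness at the $w$-vertex where the run of slopes $v$ ends. Its items are worth at least $v$, and
\[
|X|\ge n,\qquad G(X)=|X|v+e,\qquad \bar H_w(|X|+j)\le G(X)+j(v-1).
\]
In particular $L\subseteq Z\setminus X$ and $|X\setminus Z|\ge|Z\setminus X|\ge|L|$. Choose $B\subseteq X\setminus Z$ with $|L|-j$ items. Then $|B|v\le G(B)\le|B|v+e$.

The set $(Z\setminus L)\cup B$ has $n-j$ items and is worth at least
\[
(n-j)v+\Delta>nv-j(v-\theta)\ge H_r(n-j).
\]
It does not fit $R$, so $d(B)>d(L)$. Consequently $(X\setminus B)\cup L$ fits $D$. This set has $|X|+j$ items and is worth at least $G(X)+jv-e-\Delta$. The bound at $D$ gives $j\le e+\Delta$. Since $j\ge(2e+4)\Delta-1$, we obtain $\Delta\le(e+1)/(2e+3)<\frac12$.
\end{proof}

\begin{corollary}[Stability]\label{cor:ratio}
There is $\tau_q>0$ such that every instance that is $\tau_q$-close to the ratio pair has $D<qR$.
\end{corollary}
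\begin{proof}
We prune and pass to a limit. Suppose that a sequence of instances with $D\ge qR$ has errors tending to zero. By \eqref{eq:dual} their extended hulls converge uniformly to the target. Eventually every target vertex is a vertex of the corresponding approximating hull. Keep one witness at each target vertex and discard all other items.

The number of remaining items and their values are bounded. Along a subsequence, the labeled ground set, the witnesses and both feasible families are constant, and the values converge. Combine the limiting values with the sizes and capacities of any one member of this subsequence. All feasible sets obey the target hulls, and all target vertices are attained. This contradicts Lemma~\ref{lem:ratio}.
\end{proof}

\section{A family with many vertices}\label{sec:family}
Fix $q\ge2$ and an integer spacing $k\ge1$. Throughout, $\ell$ is a multiple of $32k\,n_qG(P)$ that is sufficiently large in terms of $q$ and $k$. Put
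\[
\M=\{\ell,\ell+k,\dots,2\ell\},\qquad A=\frac{\ell^2}{32\,G(P)}.
\]
The instance $I(q,k,\ell)$ has capacities $R=1$ and $D=q-\eta$ and the following items. All their values are integers.
\begin{center}
\begin{tabular}{@{}llll@{}}\toprule
Part & Number of items & Value & Size\\\midrule
Head, $1\le t\le q$ & $n_t$ & $5\ell+Av_t$ & $1/n_t$\\
Tail, type $m\in\M$ & $qm$ & $5\ell-m$ & $1/m-\eta$\\\bottomrule
\end{tabular}
\end{center}
The \emph{nominal size} of a set is its size at $\eta=0$. For every sufficiently small rational $\eta>0$, a set fits $R$ exactly when its nominal size is at most $1$. It fits $D$ exactly when its nominal size is at most $q$ and it is not the entire head. Choose such an $\eta$. The hull pair does not depend on the choice, and we denote it by $\mathcal H(q,k,\ell)$.

\begin{lemma}[Envelopes of the family]\label{lem:family}
The pair $\mathcal H(q,k,\ell)$ has the following properties.
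\begin{enumerate}[label=\textup{(\alph*)}]
\item The functions $c\mapsto V_\alpha(5\ell+Ac)/A$, for $\alpha\in\{w,r\}$, are the envelopes of the ratio pair. Also $V_w(4\ell)\le\ell^2/32+\ell|P|$.
\item For $\ell\le\mu\le5\ell/2$,
\[
V_r(5\ell-2\mu)=\mu^2-\min_{m\in\M}(\mu-m)^2,\qquad V_w(5\ell-2\mu)=q\,V_r(5\ell-2\mu).
\]
\item The sets of maximum value in $I(q,k,\ell)$ consist of $2\ell$ items of type $2\ell$ at $R$, and of $2q\ell$ such items at $D$. Thus $b_r=2\ell$, $b_w=2q\ell$ and $H_w(b_w)=6q\ell^2$.
\item $N^*=(q+1)\sum_{m\in\M}m+O_q(\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We compare net values per unit of nominal size, which we call densities. For $c\ge4\ell$ no tail item has positive net value. This gives (a).

At $c=5\ell-2\mu$, type $m$ has density $m(2\mu-m)=\mu^2-(\mu-m)^2$. In the range of (b), type $\ell$ has density at least $\ell^2$. A head item has density at most $5\ell n_q+\ell^2/32<\ell^2$. Each tail type can fill either nominal capacity exactly, so a type of greatest density is optimal. This proves (b). At $c=0$ the only such type is $2\ell$, which proves (c).

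By (b), the linear pieces on $[0,3\ell]$ give the vertices $m$ at $R$ and $qm$ at $D$, for $m\in\M$. For $c>3\ell$, type $\ell$ has the greatest density in the tail. A feasible subset of the head leaves a nominal capacity that is a multiple of $1/\ell$. An optimal completion either adds nothing or fills this capacity with type $\ell$. So each envelope has at most $2^{|P|+1}$ further pieces, and their counts are below $q\ell$. This proves (d).
\end{proof}

\begin{remark}\label{rem:head}
Without the head, $V_w=qV_r$ everywhere, and each slope of $H_r$ occurs $q$ times as often in $H_w$. Construction A of \cite[Theorem~4.2]{CK1} then realizes the pair with only $b_w$ items, using a large ratio $D/R$. The head, whose number of items does not depend on $\ell$, excludes that realization.
\end{remark}

\section{Where the items of a witness must lie}\label{sec:conc}
In $I(q,k,\ell)$ the witness at $qm$ consists of items worth $5\ell-m$. We now show that every instance with nearly the same envelopes must behave in nearly the same way.

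\begin{proposition}[Concentration]\label{prop:conc}
For each $q\ge2$ there are constants $\kappa>0$ and $K\ge1$ such that the following holds for every $k$ and all sufficiently large $\ell$ as above. Let an instance be $\tau$-close to $\mathcal H(q,k,\ell)$, where $0\le\tau\le\kappa\ell^2$. For each $m\in\M$ at distance at least $K\sqrt{\tau+\ell}$ from both $\ell$ and $2\ell$, the instance has a set $X_m$ with
\[
|X_m|\ge qm-K\sqrt{\tau+k},\qquad \sum_{i\in X_m}\bigl|a_i-(5\ell-m)\bigr|\le K\ell\sqrt{\tau+k}.
\]
\end{proposition}

The proof occupies this section. If an optimal set at $D$ had widely spread values, its best part would be too valuable for $R$. Cutting off that part loses up to one item, so the first estimate is coarse. However, the estimate supplies items of nearly known value in neighboring optimal sets. Exchanging these items adjusts the cut more finely and improves the estimate. We repeat this step.

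Fix an instance as in the proposition. All implied constants in this section depend only on $q$, and we take $\kappa\le1/100$ small in terms of $q$.

\subsection{Profits and gaps}
Replace each value by $\max\{a_i-5\ell,0\}/A$. By Lemma~\ref{lem:family}(a), the resulting instance is $\tau/A$-close to the ratio pair. Since $\tau/A\le32\kappa G(P)$, Corollary~\ref{cor:ratio} applies for small $\kappa$. We return to the original values and scale the sizes so that
\[
R=1,\qquad D<q.
\]
For real $\mu\in[\ell,2\ell]$ define
\[
u_i=5\ell-a_i,\qquad \pi_\mu(i)=2\mu-u_i,\qquad g_\mu(i)=\mu^2d_i-\pi_\mu(i).
\]
The \emph{profit} $\pi_\mu$ is the net value at $c=5\ell-2\mu$. The \emph{gap} $g_\mu$ is its shortfall from density $\mu^2$. By Lemma~\ref{lem:family}(b), a set that fits $D$ has profit at most $q\mu^2+\tau$. A set with profit above $\mu^2+\tau$ has size above $1$, so
\begin{equation}\label{eq:over}
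\pi_\mu(S)>\mu^2+\tau\quad\Longrightarrow\quad g_\mu(S)>\mu^2-\pi_\mu(S).
\end{equation}

Call an item \emph{heavy} if $a_i>5\ell$. Every other item has profit at most $4\ell$. A heavy item has $0<\pi_\mu(i)\le a_i-\ell\le4(a_i-4\ell)$. By Lemma~\ref{lem:family}(a), any set $Y$ of heavy items that fits $D$ therefore satisfies
\begin{equation}\label{eq:heavy}
\pi_\mu(Y)\le4\bigl(\ell^2/32+\ell|P|+\tau\bigr)\le\ell^2/4.
\end{equation}

For $m\in\M$, let $X_m$ maximize $\pi_m$ among the sets that fit $D$. Then $\pi_m(X_m)\ge qm^2-\tau$. Call a real number $h$ a \emph{scale} if
\[
\max\{1,\sqrt\tau\}\le h\le\ell/(5q).
\]
Suppose that $h$ is a scale and that both $m\pm h$ lie in $[\ell,2\ell]$. We have $\pi_{m+h}+\pi_{m-h}=2\pi_m$. Subtracting the upper bound at one of the two points gives a lower bound at the other. Thus, for $\mu=m\pm h$,
\begin{equation}\label{eq:profit}
q\mu^2-(2q+3)h^2\le q\mu^2-2qh^2-3\tau\le\pi_\mu(X_m)\le q\mu^2+h^2.
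\end{equation}
Since $d(X_m)<q$ and $\pi_{m+h}(X_m)-\pi_{m-h}(X_m)=4h|X_m|$, it follows that
\begin{equation}\label{eq:total}
g_{m\pm h}(X_m)\le(2q+3)h^2,\qquad \bigl||X_m|-qm\bigr|\le qh.
\end{equation}
In particular $2\ell\le|X_m|\le2q\ell$.

The upper bound on the total gap is small, but large positive and negative gaps might cancel. To measure this, put
\[
\Gamma(m,\mu)=\sum_{i\in X_m}\max\{-g_\mu(i),0\},\qquad \beta=\frac1{5q+5}.
\]
For a scale $h$, call $m\in\M$ \emph{$h$-flat} if both $m\pm h$ lie in $[\ell,2\ell]$ and $\beta\,\Gamma(m,m\pm h)\le(2q+5)h^2$ for both signs.

\begin{lemma}[Flatness gives concentration]\label{lem:flat}
Let $m$ be $h$-flat.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_{i\in X_m}|u_i-m|=O(\ell h)$.
\item At least $\ell$ items of $X_m$ satisfy both $|u_i-m|=O(h)$ and
\[
|g_\mu(i)|=O\bigl((h^2+(\mu-m)^2)/\ell\bigr)\qquad\text{for all }\mu\in[\ell,2\ell].
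\]
\end{enumerate}
\end{lemma}
\begin{proof}
We recover the value and size of an item from its two gaps $g_\pm=g_{m\pm h}$. By flatness and \eqref{eq:total},
\[
\sum_{i\in X_m}|g_\pm(i)|=2\Gamma(m,m\pm h)+g_\pm(X_m)\le K_0h^2
\]
for a constant $K_0$. From $g_\mu(i)=\mu^2d_i-2\mu+u_i$ we obtain
\begin{align*}
g_+(i)-g_-(i)&=4h(md_i-1),\\
(m+h)^2g_-(i)-(m-h)^2g_+(i)&=4mh(u_i-m)+4h^3.
\end{align*}
The second identity gives
\[
|u_i-m|\le h^2/\ell+(\ell/h)\bigl(|g_+(i)|+|g_-(i)|\bigr).
\]
Summing over $X_m$ proves (a).

All but at most $\ell/2$ items of $X_m$ have $|g_\pm(i)|\le4K_0h^2/\ell$ for both signs. For these items the identities give $u_i-m=O(h)$ and $md_i-1=O(h/\ell)$, so $d_i=O(1/\ell)$. Hence $g_m(i)=\frac12(g_+(i)+g_-(i))-h^2d_i=O(h^2/\ell)$. Part (b) follows from
\[
g_\mu(i)=g_m(i)+2(\mu-m)(md_i-1)+(\mu-m)^2d_i.\qedhere
\]
\end{proof}

\subsection{Two roundings}
The first rounding cuts out a subset that has nearly prescribed profit and retains a fixed fraction of the negative gap. It avoids a set $T$, which is reserved for the second rounding.

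\begin{lemma}[Coarse rounding]\label{lem:round}
Let $h$ be a scale, let $m\in\M$ with both $m\pm h$ in $[\ell,2\ell]$, and let $\mu\in\{m-h,m+h\}$. Let $T$ be a set of items of positive profit with $\pi_\mu(T)\le\ell^2/4$. For every $\omega\in[\mu^2/2,6\mu^2/5]$ there is $S\subseteq X_m\setminus T$ with
\[
\omega-4\ell<\pi_\mu(S)\le\omega,\qquad
g_\mu(S)\le-\beta\,\Gamma(m,\mu)+(2q+3)h^2+\sum_{i\in T}|g_\mu(i)|.
\]
\end{lemma}
\begin{proof}
We take items in increasing order of gap per unit profit. Write $\pi,g,\Gamma$ for $\pi_\mu,g_\mu,\Gamma(m,\mu)$. Within $X_m\setminus T$, let $Y$ be the heavy items of negative gap, and let $U$ be the nonheavy items of positive profit. By \eqref{eq:heavy} and \eqref{eq:profit}, and because $U$ fits $D$,
\[
\tfrac75\mu^2\le q\mu^2-(2q+3)h^2-\tfrac12\ell^2\le\pi(U)\le(q+1)\mu^2.
\]
Order $U$ by increasing $g(i)/\pi(i)$. Let $Q$ be the longest initial segment with $\pi(Y\cup Q)\le\omega$, and put $S=Y\cup Q$. Since $\pi(Y)\le\ell^2/4<\omega<\pi(U)$, this segment exists and is not all of $U$. The next item has profit at most $4\ell$, so $\pi(S)>\omega-4\ell$. It follows that $\mu^2/5\le\pi(Q)\le6\mu^2/5$, and hence
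\[
\alpha:=\pi(Q)/\pi(U)\in[\beta,1-\beta].
\]

An item of negative gap has positive profit. So the negative gaps in $Y\cup U$ sum to $-\Gamma_0$, where $\Gamma_0\ge\Gamma-\sum_{i\in T}|g(i)|$.

Suppose first that every item of $Q$ has negative gap. Then $Q$ is an initial segment of the negative-gap part of $U$ and carries at least the fraction $\alpha$ of that part's profit. The ordering gives $g(S)\le-\alpha\Gamma_0$.

Otherwise $Q$ contains the whole negative-gap part of $U$. The rest of $Q$ is an initial segment of the other part and carries at most the fraction $\alpha$ of that part's profit. The nonnegative gaps in $X_m$ sum to $\Gamma+g(X_m)$, so the ordering gives
\[
g(S)\le-\Gamma_0+\alpha\bigl(\Gamma+g(X_m)\bigr).
\]
In both cases the stated bound follows, using \eqref{eq:total}.
\end{proof}

\begin{lemma}[Halving the scale]\label{lem:halve}
There are constants $K_1,K_2\ge1$ with the following property. Let $h$ be a scale, let $m\in\M$ with both $m\pm h$ in $[\ell,2\ell]$, and let $\Lambda$ be the least multiple of $k$ with $\Lambda\ge K_1h$. Then $m$ is $h$-flat under either of these conditions:
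\begin{enumerate}[label=\textup{(\alph*)}]
\item $h^2\ge4\ell$.
\item $h^2\ge K_2k$, the number $2h$ is a scale, and both $m\pm\Lambda$ are $2h$-flat.
\end{enumerate}
\end{lemma}
\begin{proof}
We build a set whose profit is just above $\mu^2+\tau$ and apply \eqref{eq:over}. Fix $\mu\in\{m-h,m+h\}$ and abbreviate $\pi,g,\Gamma$ as before.

\emph{Case (a).} Apply Lemma~\ref{lem:round} with $T=\varnothing$ and $\omega=\mu^2+\tau+4\ell$. By \eqref{eq:over}, the resulting set has $g(S)>-\tau-4\ell\ge-2h^2$. Hence $\beta\Gamma\le(2q+5)h^2$.

\emph{Case (b).} Both $m\pm\Lambda$ lie in $[\ell,2\ell]$, so $\Lambda\le\ell/2$. Choose $K_1\ge160$ so large that the items given by Lemma~\ref{lem:flat}(b), at $m\pm\Lambda$ and scale $2h$, have $|u_i-(m\pm\Lambda)|\le\Lambda/2$. Put $J=\lceil4\ell/\Lambda\rceil\le5\ell/\Lambda\le\ell/32$. Choose such items $y_1,\dots,y_J$ from $X_{m+\Lambda}$ and $z_1,\dots,z_J$ from $X_{m-\Lambda}$.

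The two lists lie in disjoint ranges of values, so they form a set $T$ of $2J$ distinct items. Each has $0<u_i<2\mu$, and thus profit in $(0,4\ell]$. Moreover
\[
\Lambda\le\pi(z_j)-\pi(y_j)\le3\Lambda,\qquad \pi(T)\le\ell^2/4,\qquad
\sum_{i\in T}|g(i)|=O(J\Lambda^2/\ell)=O(\Lambda).
\]
Apply Lemma~\ref{lem:round} with this $T$ and $\omega=\mu^2+\tau-\sum_j\pi(y_j)$. The set $S\cup\{y_1,\dots,y_J\}$ has profit in $(\mu^2+\tau-4\ell,\ \mu^2+\tau]$. Replace $y_j$ by $z_j$ for $j=1,2,\dots$ in turn. All $J$ replacements together add at least $4\ell$, so the profit eventually exceeds $\mu^2+\tau$. The first set $S'$ for which it does has profit at most $\mu^2+\tau+3\Lambda$. By \eqref{eq:over},
\[
-\tau-3\Lambda<g(S')\le g(S)+\sum_{i\in T}|g(i)|\le-\beta\Gamma+(2q+3)h^2+O(\Lambda).
\]
Thus $\beta\Gamma\le(2q+4)h^2+O(h+k)$. The hypothesis $h^2\ge K_2k$ gives $h+k\le2h^2/\sqrt{K_2}$. For large $K_2$ the error term is therefore at most $h^2$.
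\end{proof}

The constant in the definition of flatness is the same before and after this step. The step can therefore be repeated without accumulating error.

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
We descend through dyadic scales. Put $h_j=2^j\sqrt{K_2(\tau+k)}$, and let $s\ge0$ be least with $h_s^2\ge4\ell$. Then $s=O(\log\ell)$ and $h_s\le\max\{h_0,4\sqrt\ell\}$. For small $\kappa$ and large $\ell$, all of $h_0,\dots,h_s$ are scales.

By Lemma~\ref{lem:halve}(a), every point of $\M$ at distance at least $h_s$ from both ends is $h_s$-flat. By part (b), passing from $h_{j+1}$ to $h_j$ increases the required distance by at most $K_1h_j+k$. Hence $m$ is $h_0$-flat whenever its distance from both ends is at least
\[
h_s+\sum_{j<s}(K_1h_j+k)=O\bigl(h_0+\sqrt\ell+k\log\ell\bigr)=O\bigl(\sqrt{\tau+\ell}\bigr).
\]
The last estimate holds once $k\log\ell\le\sqrt\ell$. The proposition now follows from \eqref{eq:total} and Lemma~\ref{lem:flat}(a) at scale $h_0$.
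\end{proof}

\section{Item counts}\label{sec:counts}
\subsection{Exact realization at two capacities}
\begin{theorem}[Pruning is asymptotically sharp]\label{thm:sharp}
For every $\delta>0$ there is $c_\delta>0$ such that, for all sufficiently large $b$, some realizable pair with $b_r\le b_w\le b$ and integer vertex values at most $b^2$ satisfies
\[
N^*\ge c_\delta b^2\qquad\text{and}\qquad(1-\delta)N^*\le N_0\le N^*.
\]
\end{theorem}
\begin{proof}
We count items in disjoint intervals of values. Choose $q\ge2$ with $2/(q+1)<\delta$, take $K$ from Proposition~\ref{prop:conc}, and fix an integer $k\ge4K^2$. Let $\ell$ be the largest multiple of $32k\,n_qG(P)$ with $2q\ell\le b$, and take the pair $\mathcal H(q,k,\ell)$. Its vertex values are integers at most $6q\ell^2\le b^2$. Put $\Sigma=\sum_{m\in\M}m\ge\ell^2/k$. As $b\to\infty$, Lemma~\ref{lem:family}(d) gives
\[
N^*=(q+1+o(1))\Sigma=\Omega_\delta(b^2).
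\]

Apply Proposition~\ref{prop:conc} with $\tau=0$ to any realization. The points $m$ that it omits contribute $o(\Sigma)$ to $\Sigma$. For every other $m$, at most $2K\ell/\sqrt k\le m$ items of $X_m$ differ in value from $5\ell-m$ by $k/2$ or more. So at least $(q-1)m-K\sqrt k$ items have value in the open interval of length $k$ centered at $5\ell-m$. These intervals are disjoint, and therefore
\[
N_0\ge(q-1-o(1))\Sigma\ge(1-\delta)N^*
\]
for large $b$. The upper bound is \cite[Lemma~3.8]{CK1}.
\end{proof}

\noindent\textbf{Quantifiers.} Theorem~\ref{thm:sharp} concerns every instance with the given hulls, including instances that share no item or capacity with $I(q,k,\ell)$. In particular, the full witness closure of \cite[Definition~3.9]{CK1} would cease to equal realizability if its ground-set bound were replaced by $(1-\delta)N^*+o((b_w+b_r)^2)$ for any fixed $\delta>0$.

\subsection{Approximate realization and more capacities}
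Let $f_p(b,\varepsilon)$ be the maximum of $N_\varepsilon$ over the realizable targets $(H_1,\dots,H_p)$ whose terminal counts are all at most $b$. Using the slopes as values of unit-size items gives $f_1(b,\varepsilon)\le b$. From two capacities on, the order is as follows, with $b/\sqrt0=\infty$.

\begin{theorem}[Items against accuracy]\label{thm:tradeoff}
For all $p\ge2$, $b\ge1$ and $0\le\varepsilon\le\frac12$,
\[
f_p(b,\varepsilon)=\Theta\Bigl(p\,\min\Bigl\{b^2,\frac b{\sqrt\varepsilon}\Bigr\}\Bigr),
\]
with absolute implied constants. The upper bound is achieved by a subset of the items of any given realization, at the same capacities.
\end{theorem}
\begin{proof}
We prove the upper bound, then a linear lower bound for the boundary cases, and finally the main lower bound.

\medskip\noindent\textbf{(A) Upper bound.}
Keeping a witness at every vertex uses at most $pb(b+1)/2$ items and preserves all hulls. Now let $\varepsilon>0$, fix one hull $H$, and put $\sigma_n=\bar H(n+1)-\bar H(n)$. For each power of two $B\ge1$ up to the terminal count, group the vertices $n\in[B,2B)$ by the label
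\[
\left(\left\lfloor\frac n{\sqrt\varepsilon\,B}\right\rfloor,\ \left\lfloor\frac{B\sigma_n}{\sqrt\varepsilon\,H(B)}\right\rfloor\right).
\]
Both coordinates are monotone in $n$, and $0\le\sigma_n\le H(B)/B$. So there are $O(1/\sqrt\varepsilon)$ groups for each $B$, and each is a run of consecutive vertices. Keep witnesses at the first and last vertex of every group. This uses $\sum_BO(B/\sqrt\varepsilon)=O(b/\sqrt\varepsilon)$ items.

If $n<n'$ are the ends of a group, their chord lies below $H$ by at most
\[
(n'-n)(\sigma_n-\sigma_{n'})\le\varepsilon H(B)\le\varepsilon H(n).
\]
Elsewhere the polygon through the origin and the kept vertices agrees with $H$, and the terminal vertex is kept. Do this at all $p$ capacities and discard the remaining items. Each new extended hull lies between $(1-\varepsilon)\bar H$ and $\bar H$.

\medskip\noindent\textbf{(B) A linear lower bound.}
For $j=1,\dots,p$, take $b$ items whose value and size are both $(6b)^j$, and put $D_j=b(6b)^j$. Writing $v=(6b)^j$, we have $\bar H_j(n)=v\min\{n,b\}$. In an $\varepsilon$-realization, each item that fits the $j$th capacity is worth at most $3v/2$, and the envelope at $c=v/4$ is at least $bv/4$. So at least $b/5$ items have value in $(v/4,3v/2]$. These intervals are disjoint for different $j$, and $f_p(b,\varepsilon)\ge pb/5$. This proves the theorem when $b$ is bounded or $\varepsilon$ is bounded away from zero.

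\medskip\noindent\textbf{(C) The main bound for one pair.}
We may now assume that $b$ is above, and $\varepsilon$ below, suitable absolute constants. Take $q=2$, $k=1$ and the largest permitted $\ell\le b/4$. Put $\tau=12\varepsilon\ell^2+1$ and $\Lambda=\lceil2K\sqrt{\tau+1}\rceil$. Our assumptions ensure that $\tau\le\kappa\ell^2$, and that $\Lambda$ and $K\sqrt{\tau+\ell}$ are at most $\ell/4$.

Consider any instance that is $\tau$-close to $\mathcal H(2,1,\ell)$. For each integer $m\in[5\ell/4,7\ell/4]$, Proposition~\ref{prop:conc} gives $|X_m|\ge2\ell$. It also shows that at most $\ell$ items of $X_m$ differ in value from $5\ell-m$ by $\Lambda/2$ or more. Choose at least $\ell/(2\Lambda)$ such integers $m$, spaced $\Lambda$ apart. The instance then has at least
\begin{equation}\label{eq:count}
\frac{\ell^2}{2\Lambda}=\Omega\bigl(\min\{b^2,b/\sqrt\varepsilon\}\bigr)
\end{equation}
items with values in $(3\ell,4\ell)$.

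\medskip\noindent\textbf{(D) Stacking pairs.}
Take the union of $\lfloor p/2\rfloor$ copies of $I(2,1,\ell)$, numbered from $0$. In copy $j$, multiply the sizes and both capacities by $(6\ell)^{-j}$, and multiply the values by $\zeta^j$. Choose the rational $\zeta\in(0,\frac12)$ so small that all copies after $j$ together are worth less than $\zeta^j$. Choose $\eta$ so small that also $4\ell\eta<(6\ell)^{-p}$. If $p$ is odd, add the capacity $0$.

Before scaling, every item has size above $1/(3\ell)$ and both capacities are below $2$. So no item of an earlier copy fits a capacity of copy $j$. The later copies change the two envelopes of copy $j$ by less than $\zeta^j$.

The values in copy $j$ are multiples of $\zeta^j$. A set of maximum value at one of its capacities must therefore contain a set of maximum value for that copy alone. By Lemma~\ref{lem:family}(c), the latter leaves at most $4\ell\eta$ units of capacity, which is less than the size of any item. Thus the terminal counts remain $2\ell$ and $4\ell\le b$, and the maximum values are at most $12\ell^2\zeta^j$.

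Take any $\varepsilon$-realization of the resulting $p$ hulls. Retain the two capacities that correspond to copy $j$, and divide all values by $\zeta^j$. This instance is $\tau$-close to $\mathcal H(2,1,\ell)$. By (C), the $\varepsilon$-realization has at least the number \eqref{eq:count} of items with values in $(3\ell\zeta^j,4\ell\zeta^j)$. These $\lfloor p/2\rfloor$ intervals are disjoint, which completes the proof.
\end{proof}

\section{Which bounds can still be improved?}\label{sec:open}
Theorems~\ref{thm:sharp} and~\ref{thm:tradeoff} settle the order of the worst-case item count and the coefficient of $N^*$. The pairs that approach $N^*$ have $b_r$ much smaller than $b_w$ and widely spaced vertices, so they leave the following constant undetermined.

\begin{question}
Does $f_2(b,0)/b^2$ converge, and if so, to what limit?
\end{question}

Pruning bounds the upper limit by $1$, and Theorem~\ref{thm:tradeoff} shows that the lower limit is positive.

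\begin{question}
Does every realizable pair with terminal counts at most $b$ have a realization with $O(b)$ distinct value--size pairs?
\end{question}

The instances $I(q,k,\ell)$ have this property. A negative answer would have to force variety among the items of a witness, whereas Proposition~\ref{prop:conc} forces near-uniformity.

\begin{thebibliography}{9}
\bibitem{Car} P.~J. Carstensen, Complexity of some parametric integer and network programming problems, \emph{Mathematical Programming} 26 (1983).
\bibitem{CK1} P.~Chaudhary and K.~Khandelwal, Inverse knapsack at two capacities: which pairs of value--cardinality hulls are realizable?, arXiv:2609.28128 (2026). Revised as \emph{Inverse knapsack at two capacities and its realizable value-cardinality hull pairs}.
\bibitem{CK2} P.~Chaudhary and K.~Khandelwal, How large must a common first increment be to make two knapsack hulls realizable?, arXiv:2612.44057.
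\bibitem{Dan} G.~B. Dantzig, Discrete-variable extremum problems, \emph{Operations Research} 5 (1957).
\bibitem{NRTW} L.~Nemesch, S.~Ruzika, C.~Thielen and A.~Wittmann, A survey of exact and approximation algorithms for linear-parametric optimization problems, arXiv:2501.11544 (2025).
\bibitem{Rot} G.~Rote, The convergence rate of the sandwich algorithm for approximating convex functions, \emph{Computing} 48 (1992).
\end{thebibliography}
\end{document}
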